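# An accelerated no-zigzag conjugate gradient method for bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set methods restart the conjugate gradient (CG) iteration when the active set changes, and this can reduce them to steepest descent. We give a bound-constrained form of the no-zigzag CG direction of Neumaier and Azmi that is carried through such changes. The resulting method is feasible and monotone. It uses one gradient and logarithmically many function values per iteration, and needs no upper bound on the Lipschitz constant of the gradient and no growth constant. For convex functions with Lipschitz continuous gradient it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations if the level set is bounded, and in $O(\sqrt\kappa\log\varepsilon^{-1})$ iterations under quadratic growth with condition number $\kappa$. These bounds do not depend on the dimension or on the number of active set changes. They extend to quasar-convex functions with known quasar parameter.

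If the iterates converge, all strongly active variables are eventually fixed. If $f$ is also $C^2$ and the limit satisfies the second order sufficient condition, the local rate is accelerated, even when the limit is degenerate and the Hessian indefinite. With CG trial points the method coincides with linear CG on unconstrained strictly convex quadratics, and terminates finitely on bound-constrained strictly convex quadratics with a nondegenerate solution.

**Contents**

1. Introduction
2. Projected gradient steps
3. Zigzagging caused by restarts
4. The anchored no-zigzag direction
5. The bent line search
6. The algorithm
7. Some auxiliary results
8. Complexity
9. Convergence – active set and local rate
10. Conjugate gradient trial points

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},\tag{1}$$

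where the gradient of $f$ has Lipschitz constant $L$ on $X$ and bounds may be infinite.

On a strictly convex quadratic with condition number $\kappa$ and without bounds, the CG method of Hestenes & Stiefel [7] gains a digit in $O(\sqrt\kappa)$ iterations. Steepest descent zigzags and may need order $\kappa$. The bound-constrained CG methods of Polyak [18], Moré & Toraldo [12], Dostál & Schöberl [5], Hager & Zhang [6] and Neumaier & Azmi [16] run CG on a face of the box and start it afresh when the face changes. The global bound proved in [5] is of order $\kappa$, and we know no better dimension-independent bound for methods of this type. Schmelzer & Stoll [19] obtain $\sqrt\kappa$ on each face but bound the number of faces only by $2^n$. Section 3 shows that restarts can indeed cost the square root.

Neumaier & Azmi derive their CG direction, a rescaled form of that of Dai & Yuan [3], by changing the old direction as little as possible subject to a prescribed slope. They remark that a version with bounds is computable in linear time, but do not pursue it. We show that a suitable version restores the square root, however often the active set changes.

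The new ingredient is to keep the direction $p$ *anchored*: the point $x-p$ behind the current point $x$ must be feasible. The bounds are imposed at this anchor (Section 4), and a gradient-free search along a bent path preserves it (Section 5). For the resulting Algorithm 6.2 we prove the following, with additive logarithmic terms omitted here.

* If $f$ is bounded below, the projected gradient falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations (Theorem 8.1).
* If $f$ is convex, or quasar-convex with known parameter, accuracy $\varepsilon$ takes $O(\sqrt{LR^2/\varepsilon})$ iterations, where $R$ bounds the distance of the points of the level set from the minimizers. Under quadratic growth it takes $O(\sqrt\kappa\log\varepsilon^{-1})$ iterations (Theorem 8.2).
* If the iterates converge, the strongly active variables are fixed after finitely many iterations (Theorem 9.1). If the second order sufficient condition holds at the limit, the rate is governed by the square root of a local condition number (Theorem 9.2). Neither strict complementarity nor local convexity is needed.
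* With CG trial points, the iterates on unconstrained strictly convex quadratics are those of linear CG. With bounds, termination on such quadratics is finite if the solution is nondegenerate (Theorem 10.1).

The orders in the first two statements are those of optimal first order methods; see Nemirovski & Yudin [13] and Carmon et al. [2]. For convex $f$ they are attained by accelerated projected gradient methods (Nesterov [14]), also with unknown constants (Lan et al. [10]). These methods do not reduce to CG, and their accelerated bounds rest on convexity. Classical nonlinear CG methods have no such guarantee even without bounds; see [13] and Das Gupta et al. [4]. Karimi & Vavasis [9] obtain it for unconstrained convex problems by testing each CG step and falling back on Nesterov's method; their linear rate needs the convexity modulus. Our use of tested CG steps follows their idea.

Searching along a sum of past gradients goes back to [13]. Without constraints, line searches accelerate quasar-convex problems; see Nesterov et al. [15] and Hinder et al. [8], who use bisection. Martínez-Rubio [11] treats quasar-convex problems on general convex sets by an inexact proximal point method, with extra logarithmic factors in the number of gradients. For boxes we need neither these factors nor inner gradient iterations; a logarithmic factor remains in the number of function values. We do not optimize the dependence on the quasar parameter or the numerical constants, and we report no experiments.

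## 2 Projected gradient steps

The norm is Euclidean; a diagonal preconditioner can be absorbed by scaling the variables. We assume $\underline x<\overline x$ and write $\pi[\cdot]$ for the projection onto $X$ and $g(x)$ for the gradient. The Lipschitz condition gives

$$f(u)\le f(x)+g(x)^T(u-x)+\tfrac L2\|u-x\|^2\quad\text{for }x,u\in X.\tag{2}$$

The algorithm uses a maximal gradient step size $\lambda_{\max}>0$. Increasing $L$ if necessary, we assume throughout that

$$L\ge1/\lambda_{\max}.\tag{3}$$

No increase is needed if $\lambda_{\max}\ge\|x-u\|/\|g(x)-g(u)\|$ for some two feasible points with different gradients. A large value of $\lambda_{\max}$ enters our bounds only through its logarithm.

A variable is **strongly active** at $x$ if $x_i=\underline x_i$ and $g_i(x)>0$, or $x_i=\overline x_i$ and $g_i(x)<0$. Replacing these components of $g(x)$ by zero gives the **reduced gradient** $g_{\rm red}(x)$. It is the shortest vector that differs from $g(x)$ by an outer normal to $X$ at $x$. A point with $g_{\rm red}(x)=0$ is **stationary**. It is **nondegenerate** if every variable at a bound is strongly active.

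For fixed $x\in X$, $g=g(x)$ and $\lambda\ge0$ we put

$$y(\lambda):=\pi[x-\lambda g],\qquad d(\lambda):=g^T(x-y(\lambda)).\tag{4}$$

The following facts are standard.

**2.1 Proposition.** *The function $d$ is continuous, nondecreasing and concave, with $d(0)=0$. For $y=y(\lambda)$ and all $u\in X$,*

$$(y-x+\lambda g)^T(u-y)\ge0,\tag{5}$$

$$\|y-x\|^2\le\lambda d(\lambda),\tag{6}$$

$$(y-x)^T(u-x)\ge\lambda\big(g^T(x-u)-d(\lambda)\big),\tag{7}$$

$$f(y)\le f(x)-\tfrac12d(\lambda)\quad\text{if }\lambda\le1/L.\tag{8}$$

*Proof.* We have $d(\lambda)=\sum_{g_i\neq0}\min(\lambda g_i^2,|g_i|a_i)$, where $a_i\in[0,\infty]$ is the distance from $x_i$ to the bound in the direction $-g_i$. This gives the first claim. Inequality (5) characterizes the projection, and $u=x$ gives (6). Adding $\|y-x\|^2\ge0$ to (5) gives (7). Finally, (8) follows from (2) and (6). □

We measure stationarity by the norm of the **projected gradient**, $\chi(x):=L\|y(1/L)-x\|$. It is continuous, vanishes exactly at stationary points, and satisfies

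$$\chi(x)^2\le L\,d(1/L),\qquad\|g_{\rm red}(y(1/L))\|\le2\chi(x).\tag{9}$$

The first inequality is (6). The second holds because, by (5), $L(x-y)-g$ is an outer normal at $y=y(1/L)$. Thus one projected gradient step turns a small $\chi$ into a small reduced gradient.

Let $0<\gamma\le1$. As in [8], $f$ is called **$\gamma$-quasar-convex** with respect to a minimizer $\widehat x$ if

$$g(x)^T(x-\widehat x)\ge\gamma\big(f(x)-f(\widehat x)\big)\tag{10}$$

for $x\in X$. Convex functions satisfy (10) with $\gamma=1$ for every minimizer.

## 3 Zigzagging caused by restarts

In the next example the Hessian has only two distinct eigenvalues, so without bounds CG would finish in two steps.

**3.1 Proposition.** *Consider a method that starts with the direction $q=-g_{\rm red}$, returns to this choice after each change of the active set, and minimizes exactly along the bent path $\pi[x+\alpha q]$. For every $\kappa>1$ and $N\ge1$ there is a quadratic problem in $N+2$ variables, with Hessian eigenvalues $1$ and $\kappa$ and a nondegenerate solution $\widehat x$, on which*

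$$f(x^N)-f(\widehat x)\ge\tfrac12\rho^{2N}\big(f(x^0)-f(\widehat x)\big),\qquad\rho:=\frac{\kappa-1}{\kappa+1}.$$

*Proof.* For $\delta>0$, minimize

$$\tfrac12(x_1^2+\kappa x_2^2)+\tfrac12\sum_{j=1}^N(w_j+\delta)^2\quad\text{s.t.}\quad w\ge0,$$

starting from $(x_1,x_2)=(1,1/\kappa)$ and $w_j=\delta(\rho^{1/2-j}-1)$. Without the sum, steepest descent has the constant step size $1-\rho$ and the iterates $\rho^\ell(1,(-1)^\ell/\kappa)$.

Along the search paths the sum is $O(\delta^2)$, uniformly in $\alpha$. By induction on $\ell\le N$, the $\ell$th step size tends to $1-\rho$ as $\delta\to0$, and the value of $(w_j+\delta)/\delta$ before projection tends to $\rho^{\ell+1/2-j}$ for $j\ge\ell$. For small $\delta$, step $\ell$ therefore fixes $w_\ell$ and forces a restart. The quotient of the final and initial errors tends to $\rho^{2N}$. □

## 4 The anchored no-zigzag direction

We call a direction $p$ **anchored** at $x\in X$ if its **anchor** $x-p$ lies in $X$. Given such a $p$ and a target slope $-\nu<0$, we ask for a decrease of the slope by

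$$\eta:=\min\big(\nu,\max(0,\nu+g^Tp)\big).\tag{11}$$

We want the smallest change of $p$ that achieves this and leads from the anchor to a feasible point:

$$\min\|p'-p\|\quad\text{s.t.}\quad g^Tp'\le g^Tp-\eta,\quad(x-p)+p'\in X.\tag{12}$$

Let $\lambda_{\rm nz}$ be the smallest $\lambda\ge0$ with $d(\lambda)=\eta$, and $\lambda_{\rm nz}:=\infty$ if there is none. It can be found in $O(n)$ operations (Pardalos & Kovoor [17]).

**4.1 Theorem.** *Let $p$ be anchored at $x$, let $\lambda\in[0,\lambda_{\rm nz}]$ be finite, and put $y=y(\lambda)$ and $p':=p+y-x$. Then $p'$ is anchored at $y$, and*

$$p'^T(y-x)\le\lambda\nu,\qquad\|p'\|^2\le\|p\|^2+2\lambda\nu,\tag{13}$$

$$p'^T(u-x)\ge p^T(u-x)+\lambda\big(g^T(x-u)-\nu\big)\quad\text{for all }u\in X.\tag{14}$$

*If $\lambda=\lambda_{\rm nz}$, then $p'$ solves* (12).

*Proof.* The anchor $y-p'=x-p$ is unchanged. If $\eta=0$ then $\lambda=0$ and all claims are trivial. Otherwise $d(\lambda)\le\eta\le\nu+g^Tp$, so $-g^Tp'=d(\lambda)-g^Tp\le\nu$.

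Since the anchor is feasible, we may insert it for $u$ in (5). Then $u-y=-p'$, and we obtain $p'^T(y-x)\le-\lambda g^Tp'\le\lambda\nu$. The identity

$$\|p'\|^2-\|p\|^2=2p'^T(y-x)-\|y-x\|^2$$

completes (13). Inequality (14) follows from (7) and $d(\lambda)\le\nu$.

Problem (12) asks for the point $u\in X$ closest to $x$ with $g^T(x-u)\ge\eta$. If $d(\lambda)=\eta$ then $y$ satisfies this constraint, and (5) gives $(y-x)^T(u-y)\ge0$ for every $u\in X$ that satisfies it. Hence $\|u-x\|\ge\|y-x\|$. □

Without bounds and for $-\nu\le g^Tp\le0$, the solution is $p'=p-\lambda g$ with $\lambda=(\nu+g^Tp)/\|g\|^2$. This is the direction of [16, Theorem 7.1]. The anchor ensures that (13) and (14) hold however close the variables are to their bounds.

## 5 The bent line search

Let $p'$ be anchored at $z\in X$, let $m$ be a power of two, and put $h:=1/m$. We search along the bent path of Bertsekas [1], writing

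$$z(\alpha):=\pi[z+\alpha p'],\qquad\varphi(\alpha):=f(z(\alpha))+\tfrac14\nu\alpha.$$

We require a step size $\alpha\in\{0,h,2h,\dots,m\}$ such that

$$\varphi(\alpha)\le\varphi(0),\qquad\text{and}\quad\varphi(\alpha+h)>\varphi(\alpha)\ \text{ unless }\alpha=m.\tag{15}$$

**5.1 Algorithm. Bent grid search**

**Purpose:** Finds $\alpha$ with (15), a new point $x^+$ and a new direction $p^+$
**Input:** $z$, $f(z)$, $p'$, $\nu$, $m$
**Requirements:** $z\in X$, $z-p'\in X$

```
if φ(h) > φ(0), α = 0;
elseif φ(m) ≤ φ(0), α = m;
else
   a = 1; b = m^2;
   while b > a+1,
      c = floor((a+b)/2);
      if φ(ch) ≤ φ(0), a = c; else b = c; end;
   end;
   α = ah;
end;
x⁺ = z(α);  p⁺ = (z(α+h) − z(α))/h;
```

The loop maintains $\varphi(ah)\le\varphi(0)<\varphi(bh)$. Hence (15) is reached with at most $2+2\log_2m$ function values and no gradient. The new direction is a secant of the path. It keeps every component of $p'$ that has not run into a bound.

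**5.2 Proposition.** *The direction $p^+$ is anchored at $x^+$, and $\|p^+\|\le\|p'\|$. For all $u\in X$,*

$$(p^+)^T(u-x^+)\ge p'^T(u-z)-\big(\alpha+\tfrac h4\big)\|p'\|^2.\tag{16}$$

*If $\alpha<m$ then*

$$g(x^+)^Tp^+\ge-\tfrac14\nu-\tfrac12Lh\|p'\|^2.\tag{17}$$

*Proof.* Each component of the path moves with velocity $p_i'$ until it reaches a bound, and then stays there. Thus $p_i^+=\theta_ip_i'$ with $\theta_i\in[0,1]$, and

$$x^++hp^+=\pi[x^++hp'],\qquad p'^T(x^+-z)\le\alpha\|p'\|^2.$$

If $p_i^+\ne0$ then $x_i^+=z_i+\alpha p_i'$, so $x_i^+-p_i^+=z_i+(\alpha-\theta_i)p_i'$ lies between the feasible values $z_i-p_i'$ and $x_i^+$. If $p_i^+=0$ then $x_i^+-p_i^+=x_i^+$. Hence $p^+$ is anchored.

The projection inequality gives $(p^+-p')^T(u-x^+-hp^+)\ge0$, and therefore

$$(p^+-p')^T(u-x^+)\ge-h\sum_i\theta_i(1-\theta_i)p_i'^2\ge-\tfrac h4\|p'\|^2.$$

Adding $p'^T(u-x^+)\ge p'^T(u-z)-\alpha\|p'\|^2$ proves (16). For $\alpha<m$, (15) says that $f(x^++hp^+)-f(x^+)>-\nu h/4$, and (2) gives (17). □

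## 6 The algorithm

An iteration updates the direction by Theorem 4.1, selects a base point $z$, and searches from there. The default base point is $y$. We also allow a **trial point** $z$ from any source, such as the CG step of Section 10. Let $\tau$ be the sum of the multipliers $\lambda$ used since $p$ was last reset. A trial point is accepted if

$$z\in X,\qquad z-p'\in X,\qquad z_i=y_i\ \text{ whenever }y_i\text{ is at a bound},\tag{18}$$

$$f(z)\le\min\big(f(x),f(y)\big),\tag{19}$$

$$p'^T(z-x)\le\lambda\nu+8(\tau+\lambda)\big(f(x)-f(z)\big).\tag{20}$$

**6.1 Algorithm. One iteration**

**Purpose:** Updates $x$, $p$ and $\tau$
**Input:** $x$, $p$, $\tau$, $\nu$, $m$
**Requirements:** $p$ anchored at $x$

```
g = g(x);  if g_red(x) = 0, stop; end;
λ = min(λ_nz, λ_max);  y = y(λ);  p' = p + y − x;
optionally propose a trial point z;
if no trial point with (18)–(20) is available,
   while f(y) > f(x) − d(λ)/2,  λ = λ/2;  y = y(λ);  end;
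   p' = p + y − x;  z = y;
end;
τ = τ + λ;
replace (x,p) by the result (x⁺,p⁺) of Algorithm 5.1;
```

By Theorem 4.1, the default point $z=y$ also satisfies (18)–(20). These conditions therefore hold in every iteration.

It remains to choose $\nu$ and $m$. A **cycle** consists of at most $m$ iterations with fixed $\nu$, starting from $p=0$. It **succeeds** as soon as it has reduced $f$ by $m\nu/8$, and **fails** if $m$ iterations do not achieve this. A **stage** is a sequence of cycles with doubling $m$ that ends at the first failure.

**6.2 Algorithm. Anchored no-zigzag method (ANZ)**

**Purpose:** Minimizes $f$ on $X$
**Input:** $x^0\in X$
**Parameters:** $\lambda_{\max}>0$, $\gamma\in\,]0,1]$ (default $\gamma=1$), $r:=1-\gamma/20$

```
x = x⁰;  σ = d(λ_max);
while 1,                                   % stage
   m = 1;
   while 1,                                % cycle
      ν = σm;  p = 0;  τ = 0;  f_old = f(x);
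      for k = 1:m,
         do one iteration (Algorithm 6.1);
         if f_old − f(x) ≥ mν/8, break; end;
      end;
      if f_old − f(x) < mν/8, break; end;
      m = 2m;
   end;
   σ = rσ;
end;
```

The direction is reset only between cycles, by a rule that does not look at the active set. All evaluation points are feasible, the function values at the iterates never increase, and a fixed number of vectors is stored. Apart from the trial point, an iteration costs one gradient and, by (8), at most

$$4+\log_2(L\lambda_{\max})+2\log_2m\tag{21}$$

function values.

The results of Sections 7–9 hold for every choice of trial points, including none. The acceleration is thus due to the direction $p$ itself.

## 7 Some auxiliary results

By (13) and Proposition 5.2, every iteration satisfies

$$\|p^+\|^2\le\|p'\|^2\le2\nu\tau,\tag{22}$$

where $\tau$ includes the current multiplier. The next theorem is the central estimate. It assumes no convexity.

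**7.1 Theorem.** *Suppose that a cycle fails. Let $x_1,\dots,x_m$ be the points at which its iterations start, $\lambda_1,\dots,\lambda_m$ the multipliers used, $\tau$ their sum, $x_{m+1}$ the final point, and $D:=f(x_1)-f(x_{m+1})$. Then*

$$\tau\ge\frac m{4L},\tag{23}$$

*and for all $u\in X$,*

$$\frac1\tau\sum_{k=1}^m\lambda_k\,g(x_k)^T(x_k-u)\le\frac52\nu+8D+\|x_{m+1}-u\|\sqrt{\frac{8L\nu}m}.\tag{24}$$

*Proof.* Since $D<m\nu/8$, no search ends with $\alpha=m$.

Suppose that $\tau<m/(4L)$. Then (17) and (22) give $g(x^+)^Tp^+\ge-\nu/2$ after every iteration. As the cycle starts with $p=0$, we have $\eta\ge\nu/2$ in all $m$ iterations.

Consider an iteration with $\lambda<1/(2L)$. By (8) this multiplier did not arise by halving, and by (3) it differs from $\lambda_{\max}$. Thus $\lambda=\lambda_{\rm nz}$, and (19) and (8) give

$$f(z)\le f(y)\le f(x)-\eta/2\le f(x)-\nu/4.$$

Since $D<m\nu/8$, there are fewer than $m/2$ such iterations. The others contribute more than $m/(4L)$ to $\tau$. This contradiction proves (23).

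For (24) we follow the quantity $W:=p^T(u-x)$ through the cycle. Partial sums of the multipliers are at most $\tau$. Hence (14), (19) and (20) give

$$p'^T(u-z)\ge W+\lambda\big(g^T(x-u)-2\nu\big)-8\tau\big(f(x)-f(z)\big).$$

By (15) we have $\alpha\nu\le4(f(z)-f(x^+))$, so (22) yields

$$\big(\alpha+\tfrac h4\big)\|p'\|^2\le8\tau\big(f(z)-f(x^+)\big)+\frac{\nu\tau}{2m}.$$

Inserting both estimates into (16), we find for the next value of $W$

$$W^+\ge W+\lambda\big(g^T(x-u)-2\nu\big)-8\tau\big(f(x)-f(x^+)\big)-\frac{\nu\tau}{2m}.$$

Initially $W=0$, and by (22) the final value is at most $\|x_{m+1}-u\|\sqrt{2\nu\tau}$. Summing over the cycle, dividing by $\tau$ and using (23) gives (24). □

We number the stages by $j=0,1,\dots$. Stage $j$ starts at the point $\xi^j$ and uses $\sigma_j=r^j\sigma_0$. We write $N_j$ for its number of iterations, $D_j$ for its total decrease of $f$, and $m_j$ for its last value of $m$. A successful cycle gains at least $\sigma_jm^2/8$, so every stage is finite unless the function values tend to $-\infty$.

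**7.2 Proposition.** *Every finite stage, including one in which the algorithm stops, satisfies*

$$\sigma_jm_j^2\le\max(\sigma_j,32D_j),\qquad N_j\le2m_j-1\le1+12\sqrt{D_j/\sigma_j}.\tag{25}$$

*Every completed stage contains an iteration with*

$$\lambda\ge\frac1{4L},\qquad\chi(x)^2\le4L\sigma_jm_j.\tag{26}$$

*If moreover $\widehat x\in X$ satisfies* (10) *at the iterates of this stage, then*

$$\gamma\big(f(\xi^{j+1})-f(\widehat x)\big)\le8D_j+50\sigma_j+\|\xi^{j+1}-\widehat x\|\sqrt{8L\sigma_j}.\tag{27}$$

*Proof.* Let $D'$ be the decrease achieved in the stage before its last cycle. If $m_j>1$, the cycle with $m=m_j/2$ succeeded, so $D'\ge\sigma_jm_j^2/32$. This gives (25).

By (23), the failing cycle has an iteration with $\lambda\ge1/(4L)$. Since $d$ is concave and nondecreasing, $d(1/L)\le4d(\lambda)\le4\nu$. Now (9) gives (26).

Finally, we have $\frac52m_j\le50+m_j^2/32$. Hence $\frac52\nu\le50\sigma_j+D'$ if $m_j>1$, and this is trivial if $m_j=1$. Apply (24) with $u=\widehat x$. By (10) and monotonicity, its left side is at least $\gamma(f(\xi^{j+1})-f(\widehat x))$. Since $D'+8D\le8D_j$ and $\nu/m=\sigma_j$, we obtain (27). □

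## 8 Complexity

In this section $f$ is bounded below on $X$, and we write

$$\widehat f:=\inf_Xf,\qquad e_j:=f(\xi^j)-\widehat f.$$

**All constants hidden in $O(\cdot)$ depend only on $\gamma$.** At $x^0$, (3), (8) and the concavity of $d$ give

$$d(1/L)\le\sigma_0\le L\lambda_{\max}\,d(1/L),\qquad d(1/L)\le2e_0.\tag{28}$$

**8.1 Theorem.** *If $f$ is bounded below, Algorithm 6.2 produces an iterate with $\chi(x)\le\varepsilon$ within*

$$O\Big(\frac{Le_0}{\varepsilon^2}+\log(2L\lambda_{\max})\Big)$$

*iterations.*

*Proof.* We may assume $\chi(x^0)>\varepsilon$. Then (9) and (28) give $\varepsilon^2/L<\min(\sigma_0,2e_0)$. Hence

$$\sigma_*:=\frac{\varepsilon^4}{512L^2e_0}<\frac{\varepsilon^2}{256L}<\sigma_0.$$

Let $J\ge1$ be the first index with $\sigma_J\le\sigma_*$. Unless the algorithm has stopped at a stationary point, stage $J$ is completed, and (25) gives

$$\sigma_Jm_J\le\max\big(\sigma_J,\sqrt{32e_0\sigma_J}\big)\le\varepsilon^2/(4L).$$

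By (26), this stage contains the required iterate. Since $\sigma_J>r\sigma_*$, summing the geometric series in (25) bounds the number of iterations by $O(J+\sqrt{e_0/\sigma_*})=O(J+Le_0/\varepsilon^2)$. Finally, $J=O(\log(\sigma_0/\sigma_*))$, and $\sigma_0/\sigma_*\le1024L\lambda_{\max}(Le_0/\varepsilon^2)^2$ by (28). □

**8.2 Theorem.** *Let $S$ be a nonempty closed set of global minimizers of* (1), *and let $X_0:=\{x\in X\mid f(x)\le f(x^0)\}$. Suppose that* (10) *holds, with the parameter $\gamma$ of the algorithm, for all $x\in X_0$ and $\widehat x\in S$; this is so if $f$ is convex. Let $0<\varepsilon<e_0$.*

*(i) If $\operatorname{dist}(x,S)\le R$ on $X_0$, then Algorithm 6.2 reaches $f(x)-\widehat f\le\varepsilon$ within*

$$O\Big(\sqrt{\frac{LR^2}\varepsilon}+\log\frac{2L\lambda_{\max}e_0}\varepsilon\Big)\quad\text{iterations.}$$

*(ii) If $f(x)-\widehat f\ge\frac\mu2\operatorname{dist}(x,S)^2$ on $X_0$ for some $\mu>0$, and $\kappa:=\max(1,L/\mu)$, then it does so within*

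$$O\Big(\sqrt\kappa\,\log\frac{2e_0}\varepsilon+\log(2L\lambda_{\max})\Big)\quad\text{iterations.}$$

*Proof.* At a stationary point the left side of (10) is nonpositive, so the algorithm can stop only at a minimizer. Put $R_j:=\operatorname{dist}(\xi^j,S)$. We use (6), (7) and (10) at $x^0$ with $\lambda=\lambda_{\max}$, and (27) for each completed stage, always with a nearest point of $S$. This gives

$$\gamma e_0\le\sigma_0+R_0\sqrt{L\sigma_0},\qquad(8+\gamma)e_{j+1}\le8e_j+50\sigma_j+R_{j+1}\sqrt{8L\sigma_j}.$$

In case (ii), for all $k$ and $\sigma>0$,

$$R_k\sqrt{8L\sigma}\le4\sqrt{\kappa\sigma e_k}\le\tfrac14\gamma e_k+16\kappa\sigma/\gamma.$$

Define

$$b_j:=50\sigma_j+R\sqrt{8L\sigma_j}\ \text{ in case (i)},\qquad b_j:=(50+16\kappa/\gamma)\,\sigma_j\ \text{ in case (ii)}.$$

In both cases $\frac34\gamma e_0\le b_0$ and

$$\big(8+\tfrac34\gamma\big)e_{j+1}\le8e_j+b_j,\qquad b_{j+1}\ge rb_j.\tag{29}$$

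The choice $r=1-\gamma/20$ ensures that

$$r\big(8+\tfrac34\gamma\big)\ge8+\tfrac14\gamma.\tag{30}$$

Induction now gives

$$e_j\le4b_j/\gamma\quad\text{for all }j.\tag{31}$$

We must add the $N_j$ over the stages with $e_j>\varepsilon$, and we do so using (25) with $D_j\le e_j$.

(i) By (31), $N_j=O(1+(LR^2/\sigma_j)^{1/4})$, and $e_j>\varepsilon$ implies

$$\sigma_j\ge c\min\big(\varepsilon,\varepsilon^2/(LR^2)\big),$$

where $c>0$ depends only on $\gamma$. The terms $(LR^2/\sigma_j)^{1/4}$ therefore form a geometric series with sum $O(1+\sqrt{LR^2/\varepsilon})$. By (28), the number of stages is $O\big(\log(2L\lambda_{\max}e_0/\varepsilon)+\log(1+LR^2/\varepsilon)\big)$. This proves (i).

(ii) By (28) there are $O(\log(2\kappa L\lambda_{\max}))$ stages with $\sigma_j\ge e_0/\kappa$. For these, the terms $\sqrt{e_0/\sigma_j}$ sum to $O(\sqrt\kappa)$. Each later stage has $N_j=O(\sqrt\kappa)$ by (31). Since $e_j>\varepsilon$ implies $\sigma_j\ge c\varepsilon/\kappa$, only $O(\log(2e_0/\varepsilon))$ later stages are needed. □

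Both proofs bound the sum of the numbers $2m_j-1$. If $N$ denotes the respective iteration bound, (21) therefore shows that each iteration uses $O(\log(2NL\lambda_{\max}))$ function values apart from trial points. By (8) and (9) we have $\chi(x)^2\le2L(f(x)-\widehat f)$, so the projected gradient also converges at an accelerated linear rate in case (ii).

## 9 Convergence – active set and local rate

We return to general $f$ and write $x^\ell$ for the point after $\ell$ iterations.

**9.1 Theorem.** *If Algorithm 6.2 does not stop, then*

$$\liminf_{\ell\to\infty}\chi(x^\ell)=0\quad\text{or}\quad\lim_{\ell\to\infty}f(x^\ell)=-\infty.$$

*If moreover $x^\ell\to\widehat x$, then $\widehat x$ is stationary, every variable that is strongly active at $\widehat x$ satisfies $x_i^\ell=\widehat x_i$ for all large $\ell$, and $g_{\rm red}(x^\ell)\to0$.*

*Proof.* If the $f(x^\ell)$ are bounded below, there are infinitely many stages and $D_j\to0$. By (25), the parameters of the cycles satisfy

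$$m\nu=\sigma m^2\to0.\tag{32}$$

The first claim follows from (26). If $x^\ell\to\widehat x$, continuity gives $\chi(\widehat x)=0$.

Let $g_i(\widehat x)>0$, so that $\widehat x_i=\underline x_i$; upper bounds are treated in the same way. Whenever $y_i=\underline x_i$, condition (18) gives $z_i=\underline x_i$ and $p_i'\le0$, hence $x_i^+=\underline x_i$.

For large $\ell$ we have $g_i(x^\ell)\ge g_i(\widehat x)/2$, and $x_i^\ell\to\underline x_i$. So $y_i=\underline x_i$ holds in the iteration (26) of a sufficiently late stage. In each later iteration, $x_i=\underline x_i$ and $g_i>0$ again give $y_i=\underline x_i$. Thus the variable stays fixed and its component of the reduced gradient vanishes. All other components of the gradient tend to zero. □

At a degenerate limit the active set may keep changing. This does not affect the rate. Let $K:=\{i\mid g_i(\widehat x)=0\}$. The **critical cone** consists of the vectors $s$ with $s_i=0$ for $i\notin K$, $s_i\ge0$ if $\widehat x_i=\underline x_i$, and $s_i\le0$ if $\widehat x_i=\overline x_i$.

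**9.2 Theorem.** *Suppose that Algorithm 6.2 does not stop, that $x^\ell\to\widehat x$, and that $f$ is twice continuously differentiable near $\widehat x$. Suppose that the Hessian $G$ at $\widehat x$ satisfies*

$$s^TGs\ge\mu\|s\|^2\quad\text{on the critical cone}\tag{33}$$

*for some $\mu>0$. Put $\widehat L:=\max(\|G_{KK}\|,1/\lambda_{\max})$ and $\widehat\kappa:=\widehat L/\mu$. Then*

$$\limsup_{\ell\to\infty}\big(f(x^\ell)-f(\widehat x)\big)^{1/\ell}\le\exp\big(-c/\sqrt{\widehat\kappa}\big),$$

*where $c>0$ depends only on the parameter $\gamma\in\,]0,1]$ of the algorithm.*

*Proof.* By Theorem 9.1, $s=x^\ell-\widehat x$ lies in the critical cone for large $\ell$. It is nonzero since the algorithm does not stop, so $\widehat\kappa\ge1$. As $g(\widehat x)^Ts=0$,

$$f(x^\ell)-f(\widehat x)=\tfrac12s^TGs+o(\|s\|^2),\qquad g(x^\ell)^Ts=s^TGs+o(\|s\|^2).$$

By (33), all late iterates satisfy (10) and $f(x^\ell)-f(\widehat x)\ge\frac\mu4\|s\|^2$.

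The constant $L$ enters Theorem 7.1 only through (3) and through (2) for the pairs $(x,y)$ and $(x^+,x^++hp^+)$, where $y$ is any of the points tested. By (6), (22) and (32), these points tend to $\widehat x$. In late iterations they differ from $\widehat x$ only in components from $K$. Hence (27) holds in all late stages with $2\widehat L$ in place of $L$.

With $e_j:=f(\xi^j)-f(\widehat x)$, inequality (29) therefore holds for large $j$, with $b_j$ as in case (ii) and $\kappa=4\widehat\kappa$. By (30), the quotients $t_j:=e_j/b_j$ satisfy

$$\big(8+\tfrac14\gamma\big)t_{j+1}\le8t_j+1,$$

so $\limsup t_j\le4/\gamma$. For large $j$ we thus have $e_j=O(\widehat\kappa\sigma_0r^j)$ and, by (25), $N_j=O(\sqrt{\widehat\kappa})$. Since the function values are monotone, the claim follows. □

Condition (33) does not require $G_{KK}$ to be positive semidefinite. For example, it holds at the origin for $x_1^2+4x_1x_2+x_2^2$ on $x\ge0$, a function that is not convex on any feasible neighborhood of its minimizer.

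## 10 Conjugate gradient trial points

We now choose trial points that recover the behavior of CG on quadratics. They use one more vector $q$, which continues the normalized direction $p/\nu$ across the ends of cycles. Initially $q=0$, and each iteration updates

$$q\leftarrow q-\frac{g_{\rm red}(x)}{\|g_{\rm red}(x)\|^2}.\tag{34}$$

If $g^Tq<0$ and $x+\alpha_0q$ is feasible for some $\alpha_0>0$, we pick such an $\alpha_0$ and compute the Goldstein quotient

$$\psi:=\frac{f(x+\alpha_0q)-f(x)}{\alpha_0\,g^Tq}.$$

If $\psi<1$, we propose

$$z:=\pi[x+\widehat\alpha q],\qquad\widehat\alpha:=\frac{\alpha_0}{2(1-\psi)}.\tag{35}$$

This is the interpolation step of [16, Section 3]. It costs two function values, and for a strictly convex quadratic, $\widehat\alpha$ is the exact minimizer along the ray.

Let $I_+(x)$ be the set of indices $i$ for which $x_i$ is not at a bound or $g_{\rm red}(x)_i\ne0$. An iteration is **regular** if the trial point is accepted, $x^+=z=x+\widehat\alpha q$, and $I_+(x^+)=I_+(x)$. After any other iteration we set $q:=p^+/\nu$. At the start of a cycle we set $q:=0$ if the preceding cycle contained an irregular iteration.

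**10.1 Theorem.** *Let $f$ be a strictly convex quadratic, and let Algorithm 6.2 use these trial points.*

*(i) If there are no bounds, the iterates are those of the linear CG method. In particular, the minimizer is reached after at most $n$ iterations.*

*(ii) If the solution of* (1) *is nondegenerate, it is reached after finitely many iterations.*

*Proof.* (i) Linear CG minimizes exactly along the directions $q^\ell=-\sum_{i\le\ell}g^i/\|g^i\|^2$, where $g^i=g(x^i)$. Its gradients are mutually orthogonal, and $x^{\ell+1}$ minimizes $f$ on $x^0+\operatorname{span}(g^0,\dots,g^\ell)$; see [7].

Suppose that all iterations up to $x^\ell$ were regular. Then (34) gives $q=q^\ell$, and $z$ is the next CG iterate. Moreover, $p'=-\sum\lambda_ig^i$, where the sum runs over the current cycle.

Condition (18) is void, and (19) follows from the minimizing property. Orthogonality gives $(g^i)^Tq=-1$ for $i\le\ell$. Hence $f(x)-f(z)=\widehat\alpha/2$ and

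$$p'^T(z-x)=\widehat\alpha(\tau+\lambda)=2(\tau+\lambda)\big(f(x)-f(z)\big),$$

which implies (20). Finally, $g(z)^Tp'=0$ and convexity give $\varphi(h)>\varphi(0)$, so the search returns $\alpha=0$. The iteration is regular, and (i) follows by induction.

(ii) Suppose that the algorithm does not stop. By Theorem 8.2, the iterates converge to the solution $\widehat x$.

If only finitely many iterations are irregular, then some cycle starts with $q=0$ and all iterations from there on are regular. These iterations form the linear CG method in the variables of the fixed set $I_+$. The reduced gradient then vanishes after at most $n$ of them, a contradiction.

Otherwise, arbitrarily late cycles start with $p=q=0$. By Theorem 9.1 and nondegeneracy, late iterates have the same active bounds as $\widehat x$, and all these bounds are strongly active. The point $\widehat x$ minimizes $f$ on the affine hull of the corresponding face. By strict convexity, the CG iterates in this hull, started at a late iterate, stay arbitrarily close to $\widehat x$.

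Furthermore, (6), (13) and (22) give $\|y-x\|^2\le\nu\lambda_{\max}$ and $\|p'\|^2\le2m\nu\lambda_{\max}$ before the acceptance test, and both bounds tend to zero by (32). Thus none of the points $y$, $z$, $z\pm p'$ meets a further bound. The induction of (i) applies in the free variables and shows that all subsequent iterations are regular. This is again a contradiction. □

For a degenerate solution, Theorem 8.2(ii) still gives the accelerated rate, but we do not claim finite termination of Algorithm 6.2 itself. It can be added by a classical device. At $\ell=1,2,4,\dots$, run on the side $\ell$ steps of the inner loop of Polyak [18] from $x^\ell$, and stop if the reduced gradient vanishes. This loop applies CG on the current face, restarts when a bound is hit, and frees no variable. It raises the number of gradients by at most a constant factor. For large $\ell$, Theorem 9.1 and strict convexity imply that $\widehat x$ minimizes $f$ on the affine hull of every face visited by the loop. The loop then reaches $\widehat x$ within $n(n+1)$ steps.
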